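# What a Release Must Contain When the Reader Chooses the Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooled AUC does not determine how well a score discriminates inside strata. The usual remedy is to publish per-stratum statistics, which requires the author to know the reader's strata. We determine how many bits must be published when the author does not know them, in the worst case over scores and stratifications.

First, suppose the release must *identify* the within-stratum AUC. Take $n$ examples, half of them positive, and the stratifications that retain a share at least $\lambda\ge 1/n$ of the positive–negative pairs. As $\lambda\to0$ there is a sharp threshold at $(1+o(1))\,n\log_2(1/\lambda)$ bits. Above it any fixed precision is attainable. Below it a release can be consistent with within-stratum AUCs of both 0 and 1.

Second, suppose the reader need only *estimate*, with probability $2/3$, on strata chosen independently of the release's randomness. For $B$ strata of one fixed composition, we find the optimal length for every metric that averages a function of the within-stratum label order. Apart from trivial tolerances and finitely many critical ones, it is $\Theta(B^{1-1/d})$, where $d$ is the least order of comparison that approximates the metric within the tolerance. For the AUC on $B\ge4$ equal, label-balanced strata, with tolerance $\varepsilon\le1/4$ and $n\ge\varepsilon^{-2}$, the optimal length is $\Theta\big((\sqrt B/\varepsilon+\varepsilon^{-2})\log\min\{B,1/\varepsilon\}\big)$, with absolute constants.

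## 1 Introduction

An evaluation is published once and then read for many purposes. One reader compares answers to the same problem, another compares patients at the same clinic, and a third groups the examples by an annotation that did not exist at publication. Anonymous (2026) shows that a pooled AUC can leave the within-stratum AUC almost unconstrained, and recommends per-stratum statistics that repair this. That work also notes that the right stratification depends on the decision being made. We ask what to publish for a reader whose strata cannot be foreseen.

Four examples show the difficulty. Give two negatives the scores 0 and 2, and two positives the scores 1 and 3. The strata $\{0,1\},\{2,3\}$ have within-stratum AUC 1. The strata $\{0,3\},\{1,2\}$ have within-stratum AUC $1/2$. Exchanging the scores of the two positives exchanges the two answers and leaves the whole pooled ROC curve unchanged. A useful release must therefore say something about which example received which score.

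How much it must say depends on the guarantee. **Q1.** How long must a release be to identify within-stratum performance for all stratifications at once? **Q2.** How long must it be to let a reader estimate that performance, with a small chance of failure, on a stratification of their own?

**Contributions.**

(i) We answer Q1 for the AUC with a sharp leading constant, when the labels are balanced. Essentially nothing is shorter than a rounded rank for every example (Theorem 1).

(ii) We answer Q2 for all averaged within-stratum rank metrics on strata of a fixed composition, outside finitely many tolerances. The only nontrivial growth rates are $B^{1/2},B^{2/3},B^{3/4},\dots$, and a finite linear programme decides which applies (Theorem 2).

(iii) For the AUC on equal, label-balanced strata with $n\ge\varepsilon^{-2}$, we find the joint dependence on $B$ and $\varepsilon$, including the logarithm (Theorem 3).

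The lower bounds cover every possible summary of the scores, including ones not yet proposed.

## 2 Related work

**Pooled and stratified evaluation.** Kallus & Zhou (2019) decompose the AUC into within-group and cross-group terms, and grouped AUC is used in recommendation (Zhou et al., 2018). Anonymous (2026) studies what a pooled figure identifies for known strata. Xu & Tan (2026) study identification of the AUC from binned scores. Important strata may be discovered only after an evaluation (Oakden-Rayner et al., 2020), and Burnell et al. (2023) argue for instance-level releases. We optimise over the release itself.

**Hidden matchings.** The closest mathematical results concern one-way communication. Gavinsky et al. (2008) prove a square-root bound for parities along a matching unknown to the sender. Verbin & Yu (2011) obtain the exponent $1-1/d$ for parities of $d$ bits, and Guruswami & Tao (2019) treat larger alphabets. Our Lemma 1 adapts their Fourier argument. Doriguello & Montanaro (2020) replace parity by other Boolean functions and relate the cost to notions of degree. Chou et al. (2021) prove square-root bounds for pairs of distributions with equal one-coordinate marginals, using hybrid arguments.

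Rank metrics require more. We need marginals of every order, an alphabet that grows with $n$, and strata that cover all the examples. We pass from numerical scores to orders by Ramsey's theorem, as Moran et al. (1985) do for decision trees.

**Sketch lengths.** Lower bounds of order $\varepsilon^{-2}$ (Woodruff, 2004) and their accumulation over scales (Kane et al., 2010) are established tools. We combine these ideas with hidden matchings through a reconstruction step in the manner of Dinur & Nissim (2003) and Dwork & Yekhanin (2008). Chierichetti et al. (2026) bound sketch lengths for choice probabilities under a distribution over rankings. Our query is a partition of the items of a single ranking.

## 3 Problem setup: public labels, unknown strata, two guarantees

There are $n$ examples with public identities and labels, $n_+$ positive and $n_-$ negative. The author holds the scores, which are distinct unless stated otherwise. The reader holds a stratification, that is, a partition of the examples. Logarithms are base 2.

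| symbol | meaning |
|---|---|
| $\lambda$ | share of the $n_+n_-$ positive–negative pairs lying in one stratum |
| $A_{\rm within}$ | share of those pairs in which the positive scores higher |
| $(a_+,a_-,B)$ | the design of all partitions into $B$ strata with $a_+\ge1$ positives and $a_-\ge1$ negatives each |
| $s$ | stratum size $a_++a_-$ |
| $Z$, $L$ | the release and its length in bits |

A *deterministic release* is a function from scores to $\{0,1\}^L$. A *randomised release* may also use a public random string $\rho$. It is **$\varepsilon$-accurate** for a metric and a design if, for every score vector and every stratification in the design, the reader's estimate is within $\varepsilon$ of the metric with probability at least $2/3$ over $\rho$. The estimate may use $Z$, $\rho$ and the stratification.

Taking the median of independent copies reduces the failure probability to $\delta$ at a factor $O(\log(1/\delta))$ in length. The public string can be replaced by a published seed of $O(\log n)$ bits (Newman, 1991).

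**General metrics.** List the labels of stratum $b$ from the highest score to the lowest, giving a word $u_b\in\{0,1\}^s$. Any real function $f$ on words with $a_+$ ones defines a metric

$$M_f=\frac1B\sum_b f(u_b).$$

Examples are the within-stratum AUC, average precision, NDCG, reciprocal rank and best-of-$k$ accuracy. Let $\binom uv$ count the occurrences of $v$ as a subsequence of $u$, and put

$$E_d(f)=\min_{(c_v)}\ \max_u\ \Big|f(u)-\sum_{v\in\{0,1\}^d}c_v\binom uv\Big|,\qquad 1\le d\le s. \tag{1}$$

This linear programme measures how well $f$ can be approximated by comparing $d$ examples at a time. Constants and counts of shorter words lie in the same span, because each $k$-set of positions lies in equally many $d$-sets. Hence

$$\tfrac12(\max f-\min f)=E_1(f)\ge E_2(f)\ge\dots\ge E_s(f)=0.$$

## 4 Release-length results

We treat Q1 first and Q2 second. Appendix A contains the full proofs.

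**Identification.** An obvious release gives every example's rank to a precision somewhat finer than $\lambda$. A release only slightly shorter can fail completely.

**Theorem 1 (identification threshold).** Let $n_+=n_-=n/2$, $1/n\le\lambda_0\le1/4$ and $0<\varepsilon\le1$. There is an absolute constant $C$ such that the following hold.

(a) A deterministic release of $n\log\frac1{\lambda_0\varepsilon}+3n$ bits confines $A_{\rm within}$ to an interval of length $\varepsilon$, simultaneously for all stratifications with $\lambda\ge\lambda_0$.

(b) Consider any deterministic release of at most $n\log\frac1{\lambda_0}-Cn\log\log\frac1{\lambda_0}$ bits. There are two rankings with the same release and the same pooled ROC curve, and a stratification with $\lambda\ge\lambda_0$ on which their within-stratum AUCs are 0 and 1.

(c) On the design $(m,m,B)$, any deterministic release of at most $\frac n4\log B-2n$ bits fails, for some stratification, to separate a ranking with $A_{\rm within}=0$ from one with $A_{\rm within}>1/4$.

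*Proof sketch.* Fix a few examples at regular positions in the ranking. A short release confuses two rankings in which many of the others move. Group each moving example with fixed examples that it passes. □

**Estimation of an arbitrary metric.** A small probability of failure changes the order of magnitude.

**Theorem 2 (classification).** Fix $a_+,a_-$, $f$, $\varepsilon>0$ and $2\le d\le s$. Let $L^*$ be the least length of an $\varepsilon$-accurate release for $M_f$ on $(a_+,a_-,B)$. As $B\to\infty$:

(a) if $\varepsilon>E_d(f)$, then $L^*=O(B^{1-1/d})$;

(b) if $\varepsilon<E_{d-1}(f)$, then $L^*=\Omega(B^{1-1/d})$.

In particular, $L^*=\Theta(B^{1-1/d})$ whenever $E_d(f)<\varepsilon<E_{d-1}(f)$. The constants depend on $a_\pm$, $f$ and $\varepsilon$.

*Proof sketch.* A sample of $B^{1-1/d}$ examples starts to contain $d$ members of one stratum. Publishing exact ranks would cost an extra logarithm. We avoid it because examples that need precise ranks are close together, and can be sampled more efficiently from a short stretch of the ranking.

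For (b), duality and Ramsey's theorem give two laws for a stratum's scores that agree on every $d-1$ examples but differ in the metric. We plant either law in the reader's strata. We then pass from one to the other in finitely many steps, none of which a short release can detect. □

**Corollary 1 (what a given length buys).** Fix $a_\pm$, $f$ and $0\le\alpha<1$. The infimum of the tolerances attainable with $O(B^\alpha)$ bits is $E_d(f)$, where $d=\min\{s,\lfloor1/(1-\alpha)\rfloor\}$.

*Proof.* Use part (a) at $d$, or a constant estimate if $d=1$. If $d<s$, use part (b) at $d+1$. □

Thus for $\alpha<1/2$, no release improves asymptotically on the worst-case tolerance of guessing the middle of the metric's range.

**The AUC at every precision.** For the AUC we can let all the parameters vary together.

**Theorem 3 (optimal length for the AUC).** Let $B\ge4$, $0<\varepsilon\le1/4$ and $n=2mB\ge\varepsilon^{-2}$. The least length of an $\varepsilon$-accurate release for $A_{\rm within}$ on $(m,m,B)$ is, up to absolute constant factors,

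$$\Big(\frac{\sqrt B}{\varepsilon}+\frac1{\varepsilon^2}\Big)\log\min\Big\{B,\frac1\varepsilon\Big\}. \tag{2}$$

The upper bound extends to arbitrary labels and to tied scores with half credit. For fixed $\kappa\ge1$, it covers all stratifications with $\lambda\ge1/(\kappa B)$ in which no stratum holds more than a share $\kappa/B$ of either label. Its constant then depends on $\kappa$.

*Proof sketch.* The upper bound again samples at several resolutions. For the lower bound, divide the examples into about $\varepsilon^{-2}$ groups built from the four-example configuration of Section 1. The reader can reverse each group's contribution separately, so accurate totals reveal most individual contributions. Each of these costs about $1+\varepsilon\sqrt B$ bits. The construction repeats independently at about $\log\min\{B,1/\varepsilon\}$ resolutions of one ranking. □

## 5 Worked cases

### 5.1 The AUC and a plain random sample

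On equal strata, publish the order of $t$ examples sampled with equal weight on the two labels. Inequality (6) below gives an unbiased estimate of $A_{\rm within}$ with variance at most $4/t+8B/t^2$. This attains (2) with $\log\max$ in place of $\log\min$. In the range of Theorem 3, a plain sample is therefore optimal up to a constant whenever $B$ and $1/\varepsilon$ are polynomially related.

For example, take $10^6$ strata with 50 examples of each label. The order of 320,000 sampled examples takes under $6\times10^6$ bits and gives a standard error below 0.01. By Theorem 1(c), every deterministic release of $2.9\times10^8$ bits leaves, in some case, an ambiguity greater than 0.25.

### 5.2 Selection metrics

Best-of-$k$ accuracy is the probability that the highest-scored of $k$ random members of a stratum is positive. It has $E_k=0$. It also has $E_{k-1}>0$ when $2\le k\le a_-+1$.

To see the latter, keep $a_+-1$ positives at the bottom and place the remaining positive above $t\in\{0,\dots,a_-\}$ negatives. The accuracy is a polynomial of degree $k-1$ in $t$. Every count of a word of length $k-1$ has degree at most $k-2$. Hence best-of-$k$ accuracy costs $\Theta(B^{1-1/k})$ bits at every sufficiently small fixed tolerance.

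With one positive per stratum, (1) is uniform approximation by polynomials of degree $d-1$ in that positive's position. Table 1 gives the values for $s=4$.

**Table 1:** One positive and three negatives per stratum.

| metric | $E_1$ | $E_2$ | $E_3$ | length at $\varepsilon=0.2$ | length at $\varepsilon=0.05$ |
|---|---|---|---|---|---|
| AUC | 1/2 | 0 | 0 | $\Theta(B^{1/2})$ | $\Theta(B^{1/2})$ |
| reciprocal rank | 3/8 | 1/8 | 1/32 | $\Theta(B^{1/2})$ | $\Theta(B^{2/3})$ |
| top-1 accuracy | 1/2 | 1/3 | 1/8 | $\Theta(B^{2/3})$ | $\Theta(B^{3/4})$ |

For one positive among $s$ candidates, approximating top-1 accuracy amounts to approximating OR on $s-1$ bits. At any fixed error in $(0,1/2)$ this takes degree $\Theta(\sqrt s)$ (Nisan & Szegedy, 1994). The exponent of $B$ is then $1-\Theta(1/\sqrt s)$.

## 6 Discussion and reporting implications

**What to publish.** If the relevant strata are known, their statistics suffice. If the release must support certain conclusions about arbitrary strata, per-example ranks are essentially the shortest option. Between these cases, a seeded random sample of per-example ranks is within a logarithmic factor of the best possible release, in the settings of Theorems 2 and 3. Its size should depend on the metric. A release large enough for the AUC can be polynomially too small for selection accuracy.

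**Limitations.** (i) The lower bounds are worst-case. Restrictions on the scores, or a short list of plausible stratifications, can allow shorter releases. (ii) The estimation guarantees do not cover strata chosen by inspecting the published sample. (iii) Theorem 2 fixes the stratum composition and does not settle the critical tolerances $\varepsilon=E_d(f)$. Its lower-bound constant comes from Ramsey's theorem and is not intended for numerical use.

## 7 Conclusion

Supporting unforeseen strata has a cost that can be computed. Identifying the within-stratum AUC requires essentially a rank for every example. Estimation requires far less, and for strata of fixed composition the exponent is set by how many examples must be compared at once to approximate the metric.

## A Proofs

### A.1 Theorem 1

Put $N=n/2$.

**(a)** Cut the ranking into consecutive blocks of $h=\lceil N\lambda_0\varepsilon\rceil$ examples, the last possibly shorter, and publish each example's block. There are at most $3/(\lambda_0\varepsilon)$ blocks, which gives the length. At most $n(h-1)/2\le\varepsilon\lambda_0N^2$ pairs are left undecided, while at least $\lambda_0N^2$ positive–negative pairs lie within strata.

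**(b)** Let $\Lambda=\log(1/\lambda_0)$. By increasing $C$ we may assume that $\Lambda$ is large. Put

$$M=\lfloor1/(\lambda_0\Lambda^3)\rfloor,\qquad t=\lfloor N/M\rfloor,\qquad h=\lceil t/\Lambda\rceil.$$

Note that $N/M\ge\Lambda^3/2$.

Build rankings from $M$ consecutive buckets. Reading upwards, each bucket holds $t-h$ movable positives, $t-h$ movable negatives, $h$ fixed positives and $h$ fixed negatives. Leftover examples have fixed positions. All these rankings have the same ROC curve.

There are $n'=2M(t-h)=n(1-O(1/\Lambda))$ movable examples. Since $(k/e)^k\le k!\le k^k$, they have at least $(M/e)^{n'}=2^{n\Lambda-O(n\log\Lambda)}$ assignments to buckets. At most $2^nM^{n/\Lambda}\le4^n$ assignments differ from a given one on at most $n/\Lambda$ examples. For large $C$, two assignments with the same release therefore differ on more than $n/\Lambda$ examples.

At least $n/(4\Lambda)$ of these examples share a label and a direction of movement. Name the assignments so that they move up from the first to the second. For each bucket, form a stratum from those that start there and the bucket's $h$ fixed examples of the opposite label. Put all other examples in single-label strata.

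Every mover starts below its fixed companions and ends above them, so the two AUCs are 0 and 1 in some order. Finally,

$$\lambda\ge\frac{nh}{4\Lambda N^2}\ge\frac1{4\Lambda^2M}\ge\lambda_0 .$$

**(c)** Use $B$ buckets, each with $m$ movable positives below $m$ fixed negatives. There are at least $(B/e)^N$ assignments, so more than $2^NB^{N/2}$ of them share a release. Two of these differ on more than $N/2$ positives. Name them so that more than $N/4$ positives move up, and take the buckets of the first as strata. □

### A.2 Theorem 2(a)

In both upper bounds we control the expected length and make the estimate fail with probability at most $1/10$. Abandoning any message longer than ten times the bound on its expectation then gives a fixed-length release.

We also use a simple code for marking entries of a public list. Cut the list into chunks of $2^j$ entries, and spend $j+1$ bits per marked entry and one bit to end each chunk.

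Take optimal coefficients $c_v$ in (1). Let $T=\sum_Sc_{v(S)}$, where $S$ runs over the $d$-subsets of strata and $v(S)$ is the label word of $S$. Then $|M_f-T/B|\le E_d(f)<\varepsilon$. It suffices to construct an unbiased estimate of $T/B$ with variance $O(1)$ and expected length $O(n^{1-1/d})$. Averaging a constant number of copies then finishes the proof.

Number the ranks $0,\dots,n-1$. The *level-$j$ cell* of rank $R$ is $\lfloor2^jR/n\rfloor$. Put $J=\lfloor(\log n)/d\rfloor$. The *level* of $S$ is the largest $j\le J$ at which two members of $S$ share a cell. Its *marked pair* is the first such pair in a fixed public order.

Independently for $j=0,\dots,J$, use the rates

$$\beta_j=(n2^j)^{-1/d},\qquad \alpha_j=2^j\beta_j\le1$$

as follows.

1. Draw a public sample $Q_j$ containing each example independently with probability $\beta_j$.
2. Draw a second public sample at rate $\alpha_j$ and a uniform level-$j$ cell. Let $P_j$ be the part of this sample in the cell, and identify it by the chunk code.
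3. Publish the level-$(j+1)$ cell of each member of $P_j\cup Q_j$. If $j=J$, publish its exact rank.

Both $P_j$ and $Q_j$ have expected size $n\beta_j\ge1$, and $\log n=O(J+1)$. The expected length is therefore

$$\sum_jO(j+1)\,n^{1-1/d}2^{-j/d}=O(n^{1-1/d}).$$

Call a level-$j$ set *seen* if its marked pair lies in $P_j$ and its other members lie in $Q_j$. Step 3 lets the reader recognise every seen set and read its word. Each set is seen with probability $2^{-j}\alpha_j^2\beta_j^{d-2}=1/n$. Hence $\hat T=n\sum_{S\text{ seen}}c_{v(S)}$ is unbiased.

Let $X_j$ count the seen sets of level $j$, and condition on a particular one being seen. At most $2^s$ sets come from its stratum. A set from another stratum can be seen only if its marked pair lies in the same cell. There are at most $2^s\cdot2n/2^j$ such sets, and each has conditional probability $2^j/n$. Thus $\mathbb EX_j^2\le3\cdot2^s\,\mathbb EX_j$.

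The levels are independent and $\sum_j\mathbb EX_j=B\binom sd/n\le2^s$. So $\operatorname{Var}\hat T=O(n^2)=O(B^2)$. □

### A.3 Hidden strata

Fix $q\ge2$ and $2\le d\le s$, and put $\theta=(8eq)^{-s/2}$. Let $x$ be uniform on $\mathbb Z_q^{s\times r}$, and let $Z$ be jointly distributed with $x$. Independently of $(x,Z)$ and of each other, draw uniform permutations $\pi_1,\dots,\pi_s$ of $\{1,\dots,r\}$ and an array $z$ whose columns are independent with law $P$. Set

$$w_{i,k}=z_{i,k}-x_{i,\pi_i(k)}. \tag{3}$$

If $P$ is the uniform law $U$, then $w$ is uniform and independent of $(Z,\pi)$. Call $P$ *quiet* if every $d-1$ of its coordinates are jointly uniform and every nontrivial character has expectation of modulus at most $\theta$.

**Lemma 1.** For every $\eta\in(0,1)$ there are $c>0$ and $r_0$ with the following property. If $P$ is quiet, $r\ge r_0$ and $I(x;Z)\le c\,r^{1-1/d}$, then the laws of $(Z,\pi,w)$ under $P$ and under $U$ are within $\eta$ in total variation.

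*Proof.* We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) in the following form. For a real function $g$ on a power of $\mathbb Z_q$ with the uniform measure, and $0<\delta\le1$,

$$\sum_\chi(\delta/q)^{|\chi|}\,|\hat g(\chi)|^2\le\|g\|_{1+\delta}^2, \tag{4}$$

where $|\chi|$ is the number of nonzero coordinates of $\chi$.

Put $\ell=\eta^2r^{1-1/d}$. Let $g_Z$ be the density of $x$ given $Z$ with respect to the uniform law. The variable $\log g_Z(x)$ has mean $I(x;Z)$, and its negative part has mean below 1. Hence

$$\Pr\big(g_Z(x)>2^\ell\big)\le(I(x;Z)+1)/\ell.$$

Let $g=g_Z\mathbf 1\{g_Z\le2^\ell\}$. Taking $\delta=j/\ell$ in (4), and using $\|g\|_{1+\delta}^2\le4^{\ell\delta}$, gives

$$\sum_{|\chi|=j}|\hat g(\chi)|^2\le(4q\ell/j)^j\qquad(1\le j\le\ell).$$

Also $\|g\|_2^2\le2^\ell$.

Let $g^\pi$ be the part of the conditional density of $w$ that comes from $g$ under (3). By Parseval's identity,

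$$\|g^\pi-\mathbb Eg\|_2^2=\sum_{\chi\ne0}|\hat g(\chi)|^2\prod_{k=1}^r\big|\hat P\big((\chi_{i,\pi_i(k)})_i\big)\big|^2, \tag{5}$$

where $\hat P$ denotes the expectation of a character under $P$.

Fix $\chi$ with $|\chi|=j$. Its support meets at least $j/s$ columns, so the product is at most $(8eq)^{-j}$. The product vanishes unless each column that is met is met at least $d$ times. In that case the support lies in $u=\lfloor j/d\rfloor$ columns. This is impossible if $u=0$. Otherwise, for $j\le\ell$, its probability over $\pi$ is at most

$$\binom ru(u/r)^j\le e^u(u/r)^{j-u}\le e^j(j/r)^{j(1-1/d)}.$$

The terms with $|\chi|=j\le\ell$ therefore contribute at most $(\eta^2/2)^j$ to the mean of (5). The terms with $|\chi|>\ell$ contribute at most $4^{-\ell}2^\ell$ in total. So the total variation distance is at most

$$\frac{I(x;Z)+1}{\ell}+\frac12\sqrt{\eta^2+2^{-\ell}}.$$

Take $c=\eta^3/4$ and $r_0$ large. □

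### A.4 Theorem 2(b)

Give a stratum *roles* $1,\dots,s$, of which the first $a_+$ are positive. For $z\in\mathbb Z^s$, let $F(z)$ be the value of $f$ when role $i$ has score $z_i$, with ties broken by role.

**Lemma 2.** If $\varepsilon<E_{d-1}(f)$, there are $h$ and laws $P_0,P_1$ on $\{0,\dots,h-1\}^s$ that have the same marginal on every $d-1$ coordinates and satisfy $\mathbb E_{P_1}F-\mathbb E_{P_0}F>2\varepsilon$.

*Proof.* Let $\mathcal V_h$ be the span of the functions of at most $d-1$ coordinates on this grid. We claim that, for large $h$, the uniform distance from $F$ to $\mathcal V_h$ exceeds $\varepsilon$.

Choose $\tau>0$ with $\varepsilon+2^s\tau<E_{d-1}(f)$, and suppose that $g\in\mathcal V_h$ has $\|F-g\|_\infty\le\varepsilon$. Take the Hoeffding decomposition $g=\sum_{|S|<d}g_S(z_S)$ under the uniform law. Each $g_S$ is a signed sum of $2^{|S|}$ conditional expectations of $g$. Hence $\|g_S\|_\infty\le2^s(\|f\|_\infty+\varepsilon)$, whatever $h$ is.

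For $1\le k<d$, colour each $k$-subset of $\{0,\dots,h-1\}$ by the following list: for each $k$-set $S$ of roles and each order of assigning the subset's elements to $S$, the value of $g_S$ rounded to a multiple of $\tau$. The number of colours does not depend on $h$. By Ramsey's theorem, for large $h$ there is an $s$-element set whose $k$-subsets have one colour for each $k$.

On the $s!$ assignments of this set to the roles, $g_S$ is within $\tau$ of a function $\gamma_S$ of the relative order of $z_S$. Thus $|F-\sum_S\gamma_S|\le\varepsilon+2^s\tau$ for every ordering of the roles.

Average this inequality over the orderings with a given label word $u$. The function $F$ equals $f(u)$ on all of them. The probability that $S$ has a specified relative order is a constant multiple of $\binom uv$, where $v$ is the label word of that order. We obtain $E_{d-1}(f)\le\varepsilon+2^s\tau$, a contradiction.

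By duality there is now a signed measure $\mu$ of total absolute mass 1 that annihilates $\mathcal V_h$ and has $\int F\,d\mu>\varepsilon$. It annihilates constants, so $P_1=2\mu^+$ and $P_0=2\mu^-$ are probability laws with the required properties. □

**Planting the laws.** Fix $q\ge h$ and put $r=\lfloor B/q\rfloor$. Set aside $B-qr$ fixed strata. Index the other examples by $(i,v,t)$, where $i$ is a role, $1\le v\le r$ and $t\in\mathbb Z_q$.

The author holds $x$ and gives $(i,v,t)$ the score $(x_{i,v}+t)\bmod q$. Ties are broken by role and then by a fixed order. The reader holds $(\pi,w)$ from (3) and forms, for each $(k,t)$, the stratum

$$\{(i,\ \pi_i(k),\ w_{i,k}+t):1\le i\le s\}.$$

These strata partition the examples, and their scores are $(z_{i,k}+t)\bmod q$. By the law of large numbers, $M_f$ converges in probability to

$$\bar F(P)=\mathbb E_{z\sim P}\ \frac1q\sum_tF\big((z+t\mathbf 1)\bmod q\big).$$

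For $z\in\{0,\dots,h-1\}^s$, all but at most $h$ of the shifts preserve the order. We may therefore fix $q$ large and $\beta>0$ small so that the laws

$$P^{(y)}=(1-\beta)\big((1-y)P_0+yP_1\big)+\beta U,\qquad0\le y\le1,$$

satisfy $\bar F(P^{(1)})-\bar F(P^{(0)})>2\varepsilon$. An $\varepsilon$-accurate release then forces the reader's views $(Z,\rho,\pi,w)$ under $P^{(0)}$ and $P^{(1)}$ to be at distance at least $1/3-o(1)$.

**Interpolation.** Fix an integer $K$ so large that

$$V=U+\frac{1-\beta}{\beta K}(P_1-P_0)$$

is a quiet probability law. This is possible because $P_0$ and $P_1$ agree on every $d-1$ coordinates. The law $P^{(y+1/K)}$ is $P^{(y)}$ with its component $\beta U$ replaced by $\beta V$.

Compare these two experiments. Mark each column independently with probability $\beta$, indicating that it comes from this last component. Condition on $\rho$, on the marks, and on the values $\pi_i(k)$, $x_{i,\pi_i(k)}$ and $z_{i,k}$ for all unmarked columns $k$. These data have the same law in both experiments.

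With probability $1-o(1)$ there are $r'\ge\beta r/2$ marked columns. The remaining entries of $x$ form a uniform $s\times r'$ array, about which $Z$ carries at most $L$ bits. The remaining parts of the permutations are uniform and independent of that array and of $Z$.

Apply Lemma 1 with $\eta=1/(4K)$. If $L\le c(\beta r/2)^{1-1/d}$, the two views are within $1/(4K)+o(1)$. Summing over the $K$ steps gives distance at most $1/4+o(1)$, a contradiction for large $B$. □

### A.5 Theorem 3, upper bound

We prove the general form. After doubling $\kappa$, we may take $B$ to be a power of two.

Draw a *point* by choosing a label with a fair coin, an example uniformly among those with that label, and a uniform tie-breaker. Let $\phi$ be the point's randomised quantile in the resulting score distribution, so that $\phi$ is uniform on $[0,1]$. For two points, let $H=1$ if they have opposite labels, share a stratum, and the positive has the larger $\phi$. Otherwise let $H=0$. Then $\mathbb EH=\lambda A_{\rm within}/2$, and the mean of $H$ given either point is at most $\kappa/B$.

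Consider any symmetric 0/1 kernel with mean $h$ and conditional means at most $D$. By Hoeffding's (1948) variance formula, its average $\mathcal U$ over the pairs of $t\ge2$ independent points satisfies

$$\operatorname{Var}\mathcal U\le h\,(4D/t+4/t^2). \tag{6}$$

Let $G$ be the least power of two above $160\kappa^2/\varepsilon^2$. Put $J=\log\min\{B,G\}$ and $J^*=\log B$. Level-$j$ cells are now the dyadic intervals of $\phi$ of length $2^{-j}$. Write

$$H=H_\circ+\sum_{j=J}^{J^*}H_j.$$

Here $H_\circ$ keeps the pairs in different level-$J$ cells. The kernel $H_j$ keeps the pairs for which $j$ is the last level, up to $J^*$, at which they share a cell.

**The coarse term.** Publish the level-$J$ cells of $\lceil G+\sqrt{BG}\rceil$ public random points. By (6), this estimates $\mathbb EH_\circ$ without bias and with variance at most $8\kappa\,\mathbb EH_\circ/(BG)$.

**The fine terms.** For each $j$, repeat the following $G$ times. Choose a uniform level-$j$ cell and draw $t_j=\lceil2\sqrt{B/2^j}\rceil$ independent points from it. Identify each point as the first member of a fresh public stream that falls in the cell. The chunk code does this in $j+O(1)$ expected bits. For $j<J^*$, publish each point's half of the cell. For $j=J^*$ there are two points, and we publish their order.

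The reader can then compute the pair average $\mathcal U$ of $H_j$. If $h$ is the mean of $H_j$ in the chosen cell, then $2^{-j}\mathbb Eh=\mathbb EH_j$, so $2^{-j}\mathcal U$ is unbiased. Within the cell, (6) applies with $D=2^j\kappa/B$, and $h\le D$. Therefore

$$\mathbb E(2^{-j}\mathcal U)^2\le4^{-j}\,\mathbb Eh\,\big(3D+2^j/B\big)\le4\kappa\,\mathbb EH_j/B .$$

Average the $G$ repetitions at each level, add the independent estimates of all the terms, and multiply by $2/\lambda$. The result is unbiased for $A_{\rm within}$. Its variance is at most

$$\frac4{\lambda^2}\cdot\frac{8\kappa}{BG}\cdot\frac\lambda2\le\frac{16\kappa^2}G\le\frac{\varepsilon^2}{10}.$$

The expected length is

$$O\big(J(G+\sqrt{BG})\big)+G\sum_{j=J}^{J^*}O(j)\sqrt{B/2^j}=O\big(J(G+\sqrt{BG})\big),$$

which has the order (2). □

### A.6 Theorem 3, lower bound

If $\varepsilon$ exceeds a fixed $\varepsilon_0>0$, then (2) is $O(\sqrt B)$. Apply Theorem 2(b) to the AUC with $a_\pm=1$, $d=2$ and tolerance $1/4$, replacing each example by $m$ copies with adjacent ranks. Bounded $B$ is covered by $L\ge1$. So assume that $\varepsilon$ is small.

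We first reduce to the case where $B$ and $m$ are powers of two. Round both down, and pad back to the original design with lowest-scored positives and highest-scored negatives. Padding multiplies the AUC by a known factor of at least $1/8$. After a constant number of repetitions, we thus have error at most $8\varepsilon$ except with a probability $\delta$ of our choice.

The number of examples of each label is now $N\ge\varepsilon^{-2}/8$. Let $G$ be the largest power of two with $G\le\gamma/\varepsilon^2$, where $\gamma\le1/16$ is a small constant. Then $2G\le N$.

**The ranking.** Take a power of two $r$ with $2Gr\le N$, and an integer $J$ with $4^J\le2G$. Divide each label into $2Gr$ equal *units*. A unit's score is a string of $J$ base-4 digits, with remaining ties broken in a fixed order. The digits are assigned in stages.

Before stage $j$, the earlier digits divide the units into $4^{j-1}$ cells with equal numbers of units of each label. By a fixed rule, divide each cell into $G/4^{j-1}$ groups, each consisting of $r$ pairs of positive units and $r$ pairs of negative units. There are $G$ groups in all, and an even number in each cell.

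In half of a cell's groups, positive pairs receive the digits $\{1,3\}$ and negative pairs receive $\{0,2\}$. In the other half these sets are exchanged. A fresh uniform bit for each pair decides which unit gets the larger digit. Every digit then receives a quarter of the cell's units of each label, so the construction can continue.

Write $x_c\in\mathbb Z_2^{2\times r}$ for the stage-$j$ bits of group $c$, and $x=(x_c)_c$. Let $W$ consist of $\rho$ and the bits of the earlier stages. By the chain rule, the quantities $I(x;Z\mid W)$ for the $J$ stages sum to at most the release length. We bound each of them from below.

**The reader's queries.** Given $(\pi,w)$ for each group, form strata as in A.4 with $q=s=2$, each from one positive unit and one negative unit. Column $k$ gives two strata, and the larger digits meet exactly when $z_{1,k}=z_{2,k}$. The mean AUC of those two strata is

$$\tfrac34+\tfrac14(-1)^{z_{1,k}+z_{2,k}}\quad\text{or}\quad\tfrac14-\tfrac14(-1)^{z_{1,k}+z_{2,k}},$$

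according to the kind of group. Adding 1 to the first row of $w$ reverses all of a group's signs. Hence, for any $\sigma\in\{\pm1\}^G$, the reader can form $2Gr$ strata with

$$A_{\rm within}=\frac12+\frac{\Phi_\sigma}{4G},\qquad\Phi_\sigma=\sum_c\sigma_cf_c,\qquad f_c=\frac1r\sum_k(-1)^{z_{1,k}+z_{2,k}},$$

where the last sum is over the columns of group $c$.

**Recovering the groups.** In both cases below, each such query is realised in the design $(m,m,B)$. The release therefore estimates $\Phi_\sigma$ within $32\sqrt{\gamma G}$, except with probability $\delta$. Clip the estimate to $[-K\sqrt G,K\sqrt G]$ and call it $\hat\Phi_\sigma$. For uniform $\sigma$ we have $\mathbb E\Phi_\sigma^4\le3G^2$. Comparing with the clipped true value gives

$$\mathbb E(\hat\Phi_\sigma-\Phi_\sigma)^2\le2\,(1024\gamma+4K^2\delta+3/K^2)\,G=:\zeta G.$$

The constant $\zeta$ can be made as small as we wish by choosing $K$, then $\delta$ and $\gamma$. Put $\hat f_c=\mathbb E_\sigma[\sigma_c\hat\Phi_\sigma]$. Bessel's inequality gives

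$$\frac1G\sum_c\mathbb E(\hat f_c-f_c)^2\le\zeta. \tag{7}$$

Let $\theta=1/(16e)$, the value in A.3 for $q=s=d=2$. Fix $\zeta\le\theta^2/40$. Fix also a constant $r_1\ge40/\theta^2$ that exceeds the $r_0$ of Lemma 1 for $\eta=1/10$, and write $c_0$ for that lemma's constant $c$.

**Case 1: $B\ge2Gr_1$.** Take $r=B/(2G)$ and $J=\lfloor\log_4(2G)\rfloor$. The queries then have the required design.

Independently for each group, draw a uniform sign $\xi_c$. Generate $Y_c=(\pi,w)$ by (3), using the column law with density $1+\theta\xi_c(-1)^{z_1+z_2}$. This law is quiet for either sign.

Given $\xi_c$, the variable $f_c$ has mean $\theta\xi_c$ and variance at most $1/r$. By (7), the sign of $\hat f_c$ differs from $\xi_c$ with average probability at most $2(\zeta+1/r)/\theta^2\le1/10$. For at least half of the groups, it is therefore correct with probability at least $4/5$.

Put $Z_c=(Z,W,x_{<c},Y_{-c})$. The estimate $\hat f_c$ is a function of $(Z_c,Y_c)$, and the randomness generating $Y_c$ from $x_c$ is independent of $(x_c,Z_c)$. If $I(x_c;Z_c)\le c_0\sqrt r$, Lemma 1 puts the views under the two signs within $1/5$ of each other. The success probability is then at most $3/5$. Hence

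$$\sum_cI(x_c;Z_c)\ge c_0G\sqrt r/2. \tag{8}$$

It remains to compare (8) with the information in the release. The column law is a mixture with weight $1-\theta$ on $U$. So $Y_c$ can be generated by reading only an independently chosen random set $S$ of entries of $x_c$, which contains each entry with probability $\theta$. The entries are independent, so for any fixed $S$,

$$I\big((x_c)_S;Z_c\big)\le\sum_{i\in S}I\big((x_c)_i;Z_c\mid(x_c)_{<i}\big).$$

Averaging over $S$ gives $I(Y_c;Z_c)\le\theta I(x_c;Z_c)$. Since $Y_c$ and $Z_c$ are independent given $x_c$,

$$I(x_c;Z_c\mid Y_c)=I(x_c;Z_c)-I(Y_c;Z_c)\ge(1-\theta)I(x_c;Z_c).$$

Finally, $Y=(Y_c)_c$ and $Z$ are independent given $(x,W)$, and $(W,x_{<c},Y_{-c})$ is independent of $(x_c,Y_c)$. Therefore

$$I(x;Z\mid W)\ge I(x;Z\mid W,Y)=\sum_cI(x_c;Z_c\mid Y_c)=\Omega(G\sqrt r).$$

Summing over the stages gives $L=\Omega(\sqrt{BG}\log G)$. As $B\ge G$, this is at least a constant multiple of (2).

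**Case 2: $B<2Gr_1$.** Take $r=1$ and $J=\lfloor\log_4\min\{B,2G\}\rfloor\ge1$. Fix the bits of all negative pairs at zero, and take $w=0$. At stage $j$, the reader now knows the first $j$ digits of every negative.

A query has $2G$ strata, which we regroup. Pool those whose negatives have the same first $j$ digits, giving $4^j$ equal pools. Each positive lies above all the negatives of its pool or below all of them. Cutting each pool into $B/4^j$ strata with $m$ examples of each label thus preserves $A_{\rm within}$ and gives the required design.

Now $f_c=\pm1$ records the one free bit of group $c$. By (7), the signs of the $\hat f_c$ recover these $G$ independent uniform bits with average error probability at most $1/10$. Fano's inequality gives $I(x;Z\mid W)\ge G/2$. Hence $L=\Omega(G\log\min\{B,G\})$. As $B=O(G)$, this is again at least a constant multiple of (2). □
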